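\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the error estimate of Du and Cai\\
for Dirichlet boundary control of the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Du and Cai states that conforming finite elements of degree $k$
approximate the unconstrained Dirichlet boundary control problem for the Poisson
equation with order $k-1/2$, in $L^2$ for the state and the control and in $H^1$
for the adjoint state. The mesh is assumed to be shape-regular and quasi-uniform,
the state to lie in $H^k$, and the adjoint state to lie in $H^{k+1}$. We give a
short proof under these assumptions, for every $k\ge1$ and every bounded
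Lipschitz polyhedron of dimension $d\ge2$, convex or not. It uses no elliptic
regularity theory on the domain. The discrete state is compared with a Ritz
projection taken on a surrounding cube, where the dual problem is solved by a
sine series. The mesh is not extended to the cube.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a bounded polyhedral domain $\Omega\subset\mathbb R^d$, $d\ge2$, whose
boundary $\Gamma$ is Lipschitz, and a number $\gamma>0$. Given a source $f$ and a
target $y_d$, the Dirichlet boundary control problem asks for the control $u$
that minimizes
\begin{equation}\label{eq:cost}
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2,
\end{equation}
the state $y$ being determined by
\begin{equation}\label{eq:state}
-\Delta y=f\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma .
\end{equation}

Linear finite elements for problems of this type were analyzed by Casas and
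Raymond \cite{CR} and by May et al.\ \cite{MRV} on convex polygons, and by
Deckelnick et al.\ \cite{DGH} on smooth domains. Apel et al.\ \cite{AMPR} treated
general polygons, and Pfefferer and Vexler \cite{PV} treated convex polyhedra.
These works derive rates from the geometry and the data, and so they need
regularity theory on $\Omega$. Their sharper rates for linear elements are not
the subject of this paper.

Du and Cai \cite{DC} eliminated the control and discretized the resulting system
for $y$ and the adjoint state $z$ with elements of degree $k$. Their main result
\cite[Section~5, Theorems~4--6]{DC} is that, on shape-regular quasi-uniform
meshes,
\begin{equation}\label{eq:main}
\|y-y_h\|_{L^2(\Omega)}+\gamma^{1/2}\|y-y_h\|_{L^2(\Gamma)}
+\|\nabla(z-z_h)\|_{L^2(\Omega)}
\le C_\gamma h^{k-1/2}\bigl(|y|_{H^m(\Omega)}+|z|_{H^{k+1}(\Omega)}\bigr)
\end{equation}
whenever $y\in H^m(\Omega)$ and $z\in H^{k+1}(\Omega)$, with $m=k$ or $m=k+1$.
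Their proof combines a Neumann and a Dirichlet Ritz projection with a lemma on
the layer of elements that touch $\Gamma$. That lemma is written out for
triangles, in three geometric cases. The proof also quotes the full-order $L^2$
error bound for the Neumann projection. This bound rests on $H^2$ regularity of
the Neumann problem on $\Omega$, which holds on convex domains and fails at
reentrant corners. The closest other argument we know is
\cite[Theorem~3.2 and Lemmas~4.2--4.3]{AMPR}, for linear elements in the plane.
It uses the uniform boundedness of the discrete harmonic extension from
$L^2(\Gamma)$ to $L^2(\Omega)$ and an $L^2$ error estimate for the Dirichlet
problem on $\Omega$.

Our proof starts from the observation that $y_h$ may be compared with \emph{any}
solution of the discrete state equation, and that this equation leaves the
boundary values free. We choose them by projecting on a cube that contains
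$\Omega$, onto the functions that are discrete in $\Omega$ and unrestricted
outside. The dual problem then lives on the cube, and the corners of $\Omega$
play no role. The difference between this projection and $y_h$ is discrete
harmonic, so one sum over the boundary nodes bounds its energy, with no cases to
distinguish. One test function for the state and one for the adjoint state then
give \eqref{eq:main}, for both values of $m$ at once. The only results we quote
are the Poincar\'e and trace inequalities, the $H^1$ extension theorem, and the
usual approximation property of Lagrange elements.

Several ingredients are known. Comparison within the discrete constraint set is
standard for saddle point problems \cite{Brezzi}, and our choice of test
functions follows \cite{DC}. Splitting off the boundary nodal values of a
discrete function is used in \cite{DC}, in \cite[(4.4)--(4.5)]{AMPR}, and much
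earlier by Scholz \cite{Scholz} for the biharmonic equation. Ritz projections on
a larger convex domain occur in the maximum-norm analysis of Schatz
\cite{Schatz} and of Leykekhman and Li \cite[Section~5]{LL}, where the mesh is
extended to that domain. Spaces that are discrete on only part of their domain,
and dual problems posed across $\Gamma$, are familiar from boundary element
methods and their coupling with finite elements \cite{LS,MPW}. What we add is the
comparison function of Lemma~\ref{lem:proj}, which we have not seen used for this
problem, and the short proof that results.

Section~\ref{sec:var} recalls the variational problem. Section~\ref{sec:fem}
describes its discretization and proves two lemmas. Section~\ref{sec:err} proves
\eqref{eq:main}, and Section~\ref{sec:stab} records a stability bound that
follows from the same computation when $z\in H^2(\Omega)$.

\section{The variational formulation}\label{sec:var}

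We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the inner product and
norm of $L^2(\omega)$, and drop the subscript when $\omega=\Omega$. The norm and
seminorm of $H^m(\Omega)$ are $\|\cdot\|_m$ and $|\cdot|_m$. On $H^1(\Omega)$ we
also use
\[
a(v,w)=(v,w)+\gamma(v,w)_\Gamma,\qquad \|v\|_a=a(v,v)^{1/2}.
\]

Let $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. The adjoint state of
\eqref{eq:cost}--\eqref{eq:state} solves $-\Delta z=y-y_d$ with $z=0$ on
$\Gamma$, and the optimality condition is $\gamma u=\partial z/\partial n$.
Replacing $u$ by $y|_\Gamma$ leads to the formulation of \cite{DC}, in which the
pair $(y,z)\in H^1(\Omega)\times H^1_0(\Omega)$ satisfies
\begin{align}
(\nabla y,\nabla\psi)&=\langle f,\psi\rangle
 &&\forall\,\psi\in H^1_0(\Omega),\label{eq:c1}\\
a(y,\phi)-(\nabla z,\nabla\phi)&=(y_d,\phi)
 &&\forall\,\phi\in H^1(\Omega).\label{eq:c2}
\end{align}
As in the error theorems of \cite{DC}, it is a hypothesis that we are given such
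a pair, with whatever further smoothness is stated. On a nonconvex domain this
restricts the data; see \cite{AMPR}.

Fix an open cube $Q\supset\overline\Omega$. Since $\Gamma$ is Lipschitz, there
are a linear map $E:H^1(\Omega)\to H^1_0(Q)$ and a constant $C$ such that, for
all $v\in H^1(\Omega)$,
\begin{gather}
(Ev)|_\Omega=v,\qquad \|\nabla Ev\|_Q\le C\|v\|_1,\label{eq:ext}\\
\|v\|_\Gamma^2\le C\|v\|\,\|v\|_1 .\label{eq:trace}
\end{gather}
These are the extension theorem, followed by multiplication with a cut-off
function, and the trace inequality \cite[Theorems~1.4.5 and~1.6.6]{BS}.

\section{Finite element approximation and two preliminary results}\label{sec:fem}

Let $\mathcal T_h$ be a face-to-face partition of $\Omega$ into simplices or into
parallelepipeds, and let $h\le\operatorname{diam}\Omega$ be the largest element
diameter. We assume that every element contains a ball of diameter $h/\rho$, with
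$\rho$ fixed; that is, the mesh is shape-regular and quasi-uniform. Let $V_h$ be
the continuous Lagrange space of degree $k\ge1$, of tensor-product type on
parallelepipeds. Let $\mathcal N$ be its set of nodes, and put
$V_h^0=V_h\cap H^1_0(\Omega)$.

From now on $C$ depends only on $\Omega$, $k$ and $\rho$, and $A\lesssim B$ means
$A\le CB$. The symbol $C_\gamma$ stands for a constant of the form
$C(\gamma^{1/2}+\gamma^{-1/2})$.

Define the best approximation errors
\[
\delta_h(v)=\min_{\phi_h\in V_h}\|v-\phi_h\|_1,\qquad
\delta_h^0(w)=\min_{\psi_h\in V_h^0}\|\nabla(w-\psi_h)\| .
\]
For integers $1\le m\le k+1$, $v\in H^m(\Omega)$ and
$w\in H^m(\Omega)\cap H^1_0(\Omega)$, quasi-interpolation gives
\begin{equation}\label{eq:approx}
\delta_h(v)\lesssim h^{m-1}|v|_m,\qquad \delta_h^0(w)\lesssim h^{m-1}|w|_m ;
\end{equation}
see \cite{SZ} for simplices and \cite[Sections~5 and~6]{EG} for general affine
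meshes.

The discrete solution is the pair $(y_h,z_h)\in V_h\times V_h^0$ with
\begin{align}
(\nabla y_h,\nabla\psi_h)&=\langle f,\psi_h\rangle
 &&\forall\,\psi_h\in V_h^0,\label{eq:d1}\\
a(y_h,\phi_h)-(\nabla z_h,\nabla\phi_h)&=(y_d,\phi_h)
 &&\forall\,\phi_h\in V_h.\label{eq:d2}
\end{align}
As observed in \cite{DC}, this square system is uniquely solvable. Indeed, for
zero data the choice $\psi_h=z_h$, $\phi_h=y_h$ gives $y_h=0$, and then
$\phi_h=z_h$ gives $z_h=0$.

We call $\theta\in V_h$ \emph{discrete harmonic} if
$(\nabla\theta,\nabla\psi_h)=0$ for all $\psi_h\in V_h^0$.

\begin{lemma}\label{lem:inv}
Every discrete harmonic $\theta\in V_h$ satisfies
$\|\nabla\theta\|\lesssim h^{-1/2}\|\theta\|_\Gamma$.
\end{lemma}

\begin{proof}
Let $b\in V_h$ equal $\theta$ at the nodes on $\Gamma$ and vanish at all other
nodes. Then $\theta-b\in V_h^0$, so $\|\nabla\theta\|^2=(\nabla\theta,\nabla b)$.
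Hence
\[
\|\nabla\theta\|^2\le\|\nabla b\|^2
\lesssim h^{d-2}\sum_{x\in\mathcal N\cap\Gamma}\theta(x)^2
\lesssim h^{-1}\|\theta\|_\Gamma^2 .
\]
The last two steps are norm equivalence on the reference element. For the first,
sum $\|\nabla b\|_K^2\lesssim h^{d-2}\sum_{x\in\mathcal N\cap K}b(x)^2$ over the
elements $K$; each node lies in a bounded number of them. For the second, sum
$h^{d-1}\sum_{x\in\mathcal N\cap F}\theta(x)^2\lesssim\|\theta\|_F^2$ over the
closed boundary facets $F$, which cover $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:proj}
There is a linear map $\Pi_h:H^1(\Omega)\to V_h$ such that, for all
$v\in H^1(\Omega)$,
\begin{gather}
(\nabla(v-\Pi_hv),\nabla\psi_h)=0\qquad\forall\,\psi_h\in V_h^0,\label{eq:orth}\\
\|v-\Pi_hv\|_1+h^{-1}\|v-\Pi_hv\|+h^{-1/2}\|v-\Pi_hv\|_\Gamma
\lesssim\delta_h(v).\label{eq:proj}
\end{gather}
\end{lemma}

\begin{proof}
Give $H^1_0(Q)$ the inner product $(\nabla\cdot,\nabla\cdot)_Q$, and let $P_h$ be
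the orthogonal projection onto the closed subspace
\[
W_h=\{w\in H^1_0(Q):\ w|_\Omega\in V_h\}.
\]
If $w\in H^1_0(Q)$ and $\phi_h\in V_h$, then $w-E(w|_\Omega-\phi_h)$ equals
$\phi_h$ on $\Omega$ and so belongs to $W_h$. By \eqref{eq:ext}, therefore,
\begin{equation}\label{eq:cea}
\|\nabla(w-P_hw)\|_Q\lesssim\delta_h(w|_\Omega)\qquad\forall\,w\in H^1_0(Q).
\end{equation}

Put $\Pi_hv=(P_hEv)|_\Omega$ and $\eta=Ev-P_hEv$, so that
$\eta|_\Omega=v-\Pi_hv$. Functions of $V_h^0$, extended by zero, lie in $W_h$,
which proves \eqref{eq:orth}. By \eqref{eq:cea} we have
$\|\nabla\eta\|_Q\lesssim\delta_h(v)$. With the Poincar\'e inequality on $Q$,
this bounds the first term of \eqref{eq:proj}.

For the second term we apply the Aubin--Nitsche argument on the cube. Let
$w\in H^1_0(Q)$ solve $-\Delta w=\eta$ in $Q$. Expand $\eta$ in products of
sines, indexed by $n\in\mathbb N^d$. Passing from $\eta$ to
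$\partial_i\partial_jw$ multiplies the coefficients by $\pm n_in_j/|n|^2$, and
turns two sines into cosines if $i\ne j$. Parseval's identity thus gives
$\|\partial_i\partial_jw\|_Q\le\|\eta\|_Q$. Since $\eta$ is orthogonal to $W_h$,
\eqref{eq:cea} and \eqref{eq:approx} with $m=2$ yield
\[
\|\eta\|_Q^2=(\nabla(w-P_hw),\nabla\eta)_Q
\lesssim h|w|_2\,\|\nabla\eta\|_Q\lesssim h\|\eta\|_Q\,\delta_h(v).
\]
This bounds the second term. The third follows from the first two by
\eqref{eq:trace}.
\end{proof}

\section{Error analysis}\label{sec:err}

The control is $u=y|_\Gamma$ and its approximation is $u_h=y_h|_\Gamma$, so the
boundary term in the next theorem is the error in the control.

\begin{theorem}\label{thm:state}
Let $(y,z)\in H^1(\Omega)\times H^1_0(\Omega)$ solve
\eqref{eq:c1}--\eqref{eq:c2}, and let $(y_h,z_h)$ solve
\eqref{eq:d1}--\eqref{eq:d2} on a mesh as in Section~\ref{sec:fem}. Then
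\begin{equation}\label{eq:ybest}
\|y-y_h\|+\gamma^{1/2}\|y-y_h\|_\Gamma
\le C_\gamma\bigl(h^{1/2}\delta_h(y)+h^{-1/2}\delta_h^0(z)\bigr).
\end{equation}
If moreover $z\in H^{k+1}(\Omega)$ and $y\in H^m(\Omega)$, with $m=k$ or $m=k+1$,
then
\begin{equation}\label{eq:yrate}
\|y-y_h\|+\gamma^{1/2}\|y-y_h\|_\Gamma
\le C_\gamma h^{k-1/2}\bigl(|y|_m+|z|_{k+1}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Subtracting \eqref{eq:d2} from \eqref{eq:c2} gives
\begin{equation}\label{eq:err}
a(y-y_h,\phi_h)=(\nabla(z-z_h),\nabla\phi_h)\qquad\forall\,\phi_h\in V_h .
\end{equation}
Choose $\psi_h\in V_h^0$ with $\|\nabla(z-\psi_h)\|=\delta_h^0(z)$. By
\eqref{eq:c1}, \eqref{eq:d1} and \eqref{eq:orth}, the function
$\theta=\Pi_hy-y_h$ is discrete harmonic. When $\phi_h=\theta$, we may therefore
replace $z_h$ by $\psi_h$ in \eqref{eq:err}. Thus
\[
\|\theta\|_a^2=a(\Pi_hy-y,\theta)+(\nabla(z-\psi_h),\nabla\theta).
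\]
Lemma~\ref{lem:inv} gives $\|\nabla\theta\|\lesssim(\gamma h)^{-1/2}\|\theta\|_a$,
so the Cauchy--Schwarz inequality implies
\begin{equation}\label{eq:theta}
\|\theta\|_a\le\|y-\Pi_hy\|_a+C(\gamma h)^{-1/2}\delta_h^0(z).
\end{equation}
Lemma~\ref{lem:proj} gives
$\|y-\Pi_hy\|_a\lesssim(h+\gamma^{1/2}h^{1/2})\,\delta_h(y)$. Since
$y-y_h=(y-\Pi_hy)+\theta$ and $h\lesssim1$, we obtain \eqref{eq:ybest}. Finally,
\eqref{eq:approx} gives $\delta_h^0(z)\lesssim h^k|z|_{k+1}$ and, for either
value of $m$, $\delta_h(y)\lesssim h^{k-1}|y|_m$. This proves \eqref{eq:yrate}.
\end{proof}

\begin{theorem}\label{thm:adj}
For $(y,z)$ and $(y_h,z_h)$ as in Theorem~\ref{thm:state},
\begin{equation}\label{eq:zbest}
\|\nabla(z-z_h)\|\le2\delta_h^0(z)+C\|y-y_h\| .
\end{equation}
If moreover $z\in H^{k+1}(\Omega)$ and $y\in H^m(\Omega)$, with $m=k$ or $m=k+1$,
then
\begin{equation}\label{eq:zrate}
\|\nabla(z-z_h)\|\le C_\gamma h^{k-1/2}\bigl(|y|_m+|z|_{k+1}\bigr).
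\end{equation}
\end{theorem}

\begin{proof}
With the same $\psi_h$, test \eqref{eq:err} with $\chi=\psi_h-z_h$, which
vanishes on $\Gamma$. By the Poincar\'e inequality,
\[
\|\nabla\chi\|^2=(\nabla(\psi_h-z),\nabla\chi)+(y-y_h,\chi)
\le\bigl(\delta_h^0(z)+C\|y-y_h\|\bigr)\|\nabla\chi\| .
\]
The triangle inequality gives \eqref{eq:zbest}, and \eqref{eq:zrate} follows from
\eqref{eq:approx} and \eqref{eq:yrate}.
\end{proof}

Adding \eqref{eq:yrate} and \eqref{eq:zrate} completes the proof of
\eqref{eq:main}.

\begin{remark}
The case $m=k+1$ needs no duality at all. The first term of \eqref{eq:proj} and
the trace inequality already give
$\|y-\Pi_hy\|_a\le C_\gamma h^k|y|_{k+1}$, which is enough in \eqref{eq:theta}.
The last paragraph of the proof of Lemma~\ref{lem:proj} can then be omitted.
\end{remark}

\section{Stability of the discrete solution}\label{sec:stab}

Lemma~\ref{lem:inv} controls the whole gradient of $\theta$. It therefore also
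yields a bound of the kind studied in \cite[Section~6]{DC}, here in terms of
norms of the exact solution.

\begin{theorem}
Let $(y,z)$ and $(y_h,z_h)$ be as in Theorem~\ref{thm:state}, and suppose that
$z\in H^2(\Omega)$. Then, with $M$ depending only on $\Omega$, $k$, $\rho$ and
$\gamma$,
\[
\|y_h\|_1+\|u_h\|_{H^{1/2}(\Gamma)}\le M\bigl(\|y\|_1+|z|_2\bigr).
\]
\end{theorem}

\begin{proof}
We have $\delta_h(y)\le\|y\|_1$ and $\delta_h^0(z)\lesssim h|z|_2$. Hence
\eqref{eq:proj} gives $\|\Pi_hy\|_1\lesssim\|y\|_1$, and \eqref{eq:theta} gives
$\|\theta\|_a\le C_\gamma h^{1/2}(\|y\|_1+|z|_2)$. By Lemma~\ref{lem:inv},
$\|\theta\|_1\lesssim(1+(\gamma h)^{-1/2})\|\theta\|_a$. This bounds
$y_h=\Pi_hy-\theta$ in $H^1(\Omega)$, and the trace map is continuous from
$H^1(\Omega)$ to $H^{1/2}(\Gamma)$.
\end{proof}

\end{document}
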